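# Distribution-Free Leakage Envelopes and Optimal Floors for Residual-Covariance Testing under Additive Measurement Error

Claude

*Autonomous unpublished manuscript*

## Abstract

When a confounder is recorded with additive error, part of its effect leaks into the residual covariance of two conditionally independent variables. Sajadi (2026) bounded this leakage, given a signal-to-noise ratio (SNR) certificate, for affine, Lipschitz and bounded-curvature regressions. The curvature bound requires a Gaussian confounder and Gaussian errors. We remove both Gaussian assumptions. The resulting envelope is explicit, uses observable local regression slopes, and contains the affine bound as a special case. Its floor, the value it takes when these slopes vanish, is quadratic in the conditioning dimension $q$. A lattice construction shows that this order is necessary, so the Gaussian formula can fail by a factor of order $q$ outside its class. Under the original hypotheses, we reduce the Lipschitz and Gaussian envelopes to their best possible constants, the latter for SNR at least one. Finally, we determine how much leakage remains unresolved after $n$ observations when the error law is treated as a sensitivity parameter. For fixed SNR and $\log n$ at least a constant multiple of $q$, the minimax order is $q^2$ in general, $q^4/(\log n)^2$ for Gaussian errors, and $q/(\log n)^2$ when the confounder is also Gaussian.

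## 1 Introduction

Constraint-based causal discovery relies on tests of hypotheses of the form $H_0: X^*\perp\!\!\!\perp Y^*\mid Z^*$. Often the analyst sees only
$$
X=X^*+\epsilon_X,\qquad Y=Y^*+\epsilon_Y,\qquad Z=Z^*+\epsilon\in\mathbb R^q ,
$$
with independent errors. Adjusting for $Z$ then leaves some confounding in place, and the residual covariance $C=\mathbb E\,\mathrm{Cov}(X,Y\mid Z)$ need not vanish under $H_0$.

For $j\in\{X,Y\}$, let $m_j^*$ and $m_j$ be the regressions of $j$ on $Z^*$ and on $Z$, and put $b_j=\|m_j^*(Z^*)-m_j(Z)\|_2$. Under $H_0$, we have $|C|\le b_Xb_Y$. Sajadi [1, Theorem 3.7] assumes a certificate $\mathrm{Var}(\epsilon)\preceq t\Sigma$, where $\Sigma=\mathrm{Var}(Z)$ and $t=1/(1+s_0)$, and proves
$$
b_j^2\le s_0^{-1}\gamma_j^\top\Sigma\gamma_j,\qquad \gamma_j=\Sigma^{-1}\mathrm{Cov}(Z,j), \tag{1}
$$
$$
b_j^2\le L_j^2\,t\operatorname{tr}\Sigma, \tag{2}
$$
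$$
b_j^2\le s_0^{-1}\mathbb E[\nabla m_j^\top\Sigma\nabla m_j]+H_j^2t^2\|\Sigma\|_{\rm op}\operatorname{tr}\Sigma . \tag{3}
$$
Bound (1) holds for affine $m_j^*$, and (2) for $L_j$-Lipschitz $m_j^*$. Bound (3) holds when $\nabla m_j^*$ is $H_j$-Lipschitz and both $Z^*$ and $\epsilon$ are Gaussian. It is the only nonlinear bound of the three that uses the observed regression. The proofs in [1] establish sufficiency and give no lower bounds.

We strengthen this theorem in three ways. First, we prove a bounded-curvature envelope that imposes no distributional form on the confounder or the errors, and we show that its floor has the optimal order (Theorems 3.4(i) and 3.6). Second, under unchanged hypotheses, we replace (2) and (3) by smaller bounds with sharp constants (Theorem 3.4(ii)–(iii)). Third, we find the minimax order, jointly in $n$ and $q$, of the leakage that data cannot resolve (Theorem 4.3). In the Gaussian class this quantity tends to zero with $n$, although the last term of (3) does not.

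Section 2 discusses earlier work, Section 3 gives the envelopes and a test based on them, and Section 4 gives the minimax results. Section 5 records limitations. Appendix A contains the proofs.

## 2 Related Work and Methodological Positioning

**Sensitivity Bounds.** Linear errors-in-variables bounds are classical [2], and Blom et al. [3] use error-variance bounds in causal discovery. The functional $C$ underlies the generalised covariance measure [4]. Thams and Lundborg [5] bound its bias after conditioning on an embedding, taking normalized versions of $b_X$ and $b_Y$ as sensitivity parameters. Like [1], we derive bounds on these quantities from an SNR certificate. Small-error expansions for nonlinear regression appear in [6, 7]. Our inequalities hold at each fixed noise level.

**Deconvolution and Functional Estimation.** The estimators of Section 4 build on deconvolved local polynomials [8] and adjusted least squares [9]. Logarithmic rates under Gaussian error go back to [10]. Dedecker and Michel [11] obtain them in Wasserstein distance in any fixed dimension. We use their type of product kernel and bandwidth, and track the dimension in both the upper and lower bounds. Koltchinskii and Zhilova [12] show that powers of the trace of the noise covariance govern estimation of a known smooth function from one Gaussian observation. This is the closest precedent for our squared-trace floor. In our problem the function is unknown, and its effect must be hidden in the joint law of an entire sample.

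**Lattices.** The idea that added noise conceals a lattice whose dual has no short vectors underlies the smoothing parameter of Micciancio and Regev [13]. Our lower bounds combine it with Siegel's mean value theorem [14].

## 3 Leakage Envelopes under an SNR Certificate

### 3.1 Observational Data Model and Localization

We write $|\cdot|$ for the Euclidean norm and $\|V\|_p=(\mathbb E|V|^p)^{1/p}$ for random vectors. The letters $c$ and $A$ denote positive absolute constants that may change between lines.

**Assumption 3.1 (Error Model and SNR Certificate).** All variables have finite second moments, and $\Sigma\succ0$. The errors $\epsilon_X,\epsilon_Y,\epsilon_1,\dots,\epsilon_q$ are centered, mutually independent, and independent of $(X^*,Y^*,Z^*)$. For a known $s_0\in(0,\infty)$ and $t=1/(1+s_0)$, the matrix $\mathbf E=\mathrm{Var}(\epsilon)$ satisfies $\mathbf E\preceq t\Sigma$.

As in [1], the law of total covariance gives
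$$
C=\psi+\ell,\qquad \psi=\mathbb E\,\mathrm{Cov}(X,Y\mid Z^*),\qquad \ell=\mathbb E\,\mathrm{Cov}\{m_X^*(Z^*),m_Y^*(Z^*)\mid Z\}.
$$
The leakage $\ell$ satisfies $|\ell|\le b_Xb_Y$, and $\psi=0$ under $H_0$.

**Assumption 3.2 (Bounded Curvature).** Each $m_j^*$ has a version on $\mathbb R^q$ with $H_j$-Lipschitz gradient.

Without Gaussianity, $\nabla m_j$ need not exist. We use local regression slopes in its place.

**Definition 3.3 (Localizer).** Let $\vartheta\in(0,1)$. A *$\vartheta$-localizer* is a random vector $W\in\mathbb R^q$, computed from $Z$ and independent auxiliary randomness, such that
$$
S(W):=\mathrm{Var}(Z\mid W)\succeq (t/\vartheta)\,\Sigma\quad\text{almost surely}.
$$
Its radius is $\rho=\|Z-W\|_4$, and its local slopes are $\gamma_j(W)=S(W)^{-1}\mathrm{Cov}(Z,j\mid W)$.

The definition involves only the observable law. A localizer always exists, since $W=\mathbb EZ$ works with $\vartheta=t$. Other natural candidates are the center of the cell containing $Z$ in a partition, or $Z$ plus artificial noise.

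We also need a number $\omega\ge(\mathbb E|\epsilon|^4)^{1/2}$. The observable choice
$$
\omega^2=(t\operatorname{tr}\Sigma)^2+\sum_{i=1}^q\mathrm{Var}\{(Z_i-\mathbb EZ_i)^2\} \tag{4}
$$
is always valid. If $\mathbb E\epsilon_i^4\le\kappa(\mathbb E\epsilon_i^2)^2$ for all $i$, one may take $\omega=\sqrt\kappa\,t\operatorname{tr}\Sigma$.

### 3.2 The Envelopes

**Theorem 3.4 (Distribution-Free and Sharp Leakage Bounds).** Suppose Assumption 3.1 holds, and put $v=\max_{0\le x\le t}x(1-x)$. The leakage satisfies $|\ell|\le b_Xb_Y$, and hence $|C|\le b_Xb_Y$ under $H_0$, with the following bounds on $b_j$.

(i) **Distribution-Free Curvature Branch.** Under Assumption 3.2, every $\vartheta$-localizer gives
$$
b_j\le\frac{\big(t\,\mathbb E[\gamma_j(W)^\top\Sigma\gamma_j(W)]\big)^{1/2}+\tfrac12H_j\big(\omega+5\sqrt\vartheta\,\rho^2\big)}{\sqrt{1-\vartheta}}, \tag{5}
$$
with the convention $0\cdot\infty=0$.

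(ii) **Sharp Lipschitz Branch.** If $m_j^*$ is $L_j$-Lipschitz on the support of $Z^*$, then
$$
b_j^2\le L_j^2\,v\operatorname{tr}\Sigma .
$$
For every $t$ and every diagonal $\Sigma$, the supremum of $C$ over such null models equals $L_XL_Y\,v\operatorname{tr}\Sigma$.

(iii) **Sharp Gaussian Curvature Branch.** If Assumption 3.2 holds and $Z^*$ and $\epsilon$ are Gaussian, then
$$
b_j^2\le s_0^{-1}\mathbb E[\nabla m_j^\top\Sigma\nabla m_j]+\tfrac12H_j^2v^2\operatorname{tr}(\Sigma^2).
$$
For every $s_0\ge1$ and every diagonal $\Sigma$, some null model attains the resulting bound on $C$.

*Proof.* See Appendix A.1.

With $H_j=0$, $W=\mathbb EZ$ and $\vartheta=t$, inequality (5) is exactly (1). Part (ii) improves (2) because $v<t$. Part (iii) reduces the curvature term of (3) by a factor of more than two, and by a factor of order $\sqrt q$ when $\Sigma=\mathrm{diag}(1,q^{-1/2},\dots,q^{-1/2})$. The variance and diameter caps in [1] can still be imposed on top of these bounds.

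**Corollary 3.5 (Regular Observable Designs).** Suppose Assumptions 3.1 and 3.2 hold and the error kurtoses are at most $\kappa$. Suppose $Z$ has a positive $C^2$ density $p$ with $-\nabla^2\log p\preceq\lambda\Sigma^{-1}$, and let $2\lambda t\le\vartheta<1$. For an independent standard normal vector $G$, the vector $W=Z+(2t\Sigma/\vartheta)^{1/2}G$ is a $\vartheta$-localizer, and
$$
b_j\le\frac{\big(t\,\mathbb E[\gamma_j(W)^\top\Sigma\gamma_j(W)]\big)^{1/2}+\big(\sqrt\kappa/2+9/\sqrt\vartheta\big)H_j\,t\operatorname{tr}\Sigma}{\sqrt{1-\vartheta}} .
$$

*Proof.* See Appendix A.1.

The floor of this envelope has order $H_XH_Y(t\operatorname{tr}\Sigma)^2$. For isotropic $\Sigma$, this is $q$ times the order of the Gaussian floor. The next result shows that every distribution-free envelope must pay this factor.

**Theorem 3.6 (Necessity of the Squared-Trace Floor).** For every $q\ge1$, $t\in(0,1)$ and $H_X,H_Y>0$, there is a model satisfying $H_0$ and Assumptions 3.1 and 3.2 with these properties:

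(i) **Regularity.** $\Sigma=(\frac12+\frac t4)I$, the error kurtoses equal an absolute constant, and $-\nabla^2\log p\preceq3\Sigma^{-1}$.

(ii) **Invisible Confounding.** $(X,Y)$ is independent of $Z$.

(iii) **Large Leakage.** $C\ge c\,H_XH_Y(qt)^2$.

*Proof.* See Appendix A.2.

In this model all observable slopes vanish. Formula (3) would give $C\le H_XH_Y\,qt^2$, which is false for large $q$. For $t\le1/12$, Corollary 3.5 applies with $\vartheta=1/2$ and is attained up to an absolute constant.

### 3.3 A Test without Nonparametric Regression

Let $W$ be a fixed function of $Z$ with finitely many values, each of positive probability. Assume every cell has a nonsingular covariance and that $\vartheta:=t\max_w\lambda_{\max}\{S(w)^{-1}\Sigma\}<1$. Let $\bar C$ be the covariance of the residuals of $X$ and $Y$ after affine regression on $Z$ within each cell. Let $\bar\Delta$ be the product over $j$ of the right sides of (5), with $\omega$ from (4) and with $5\sqrt\vartheta\rho^2$ replaced by $5\rho^2$. Both $\bar C$ and $\bar\Delta$ are functions of a finite vector of observable moments.

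**Proposition 3.7 (Cellwise Residual-Covariance Test).** Suppose Assumptions 3.1 and 3.2 hold and $(X,Y,Z)$ has finite eighth moments. Then $|\bar C-\psi|\le\bar\Delta$. Take a confidence region containing the empirical moment vector, with asymptotic coverage at least $1-\alpha$ and diameter $O_P(n^{-1/2})$. Reject $H_0$ if $|\bar C|>\bar\Delta$ throughout the region. This test has pointwise asymptotic level $\alpha$ and is consistent whenever $|\bar C|>\bar\Delta$.

*Proof.* See Appendix A.3.

The use of a moment region follows [1]. The test needs neither Gaussianity nor a convergence rate for a regression learner.

## 4 Minimax Floors for Sensitivity Analysis

An envelope must cover ignorance of the error law. It must also cover leakage that the sample could not resolve even if the error law were given. This section isolates the second contribution.

**Assumption 4.1 (Scale).** We have $H_X,H_Y>0$, $\Sigma\preceq I$ and $\|Z\|_4\le B\sqrt q$. For $j\in\{X,Y\}$, each of $\|j\|_4$, $|m_j^*(0)|$ and $|\nabla m_j^*(0)|$ is at most $BqH_j$. Here $B\ge B_0$, a sufficiently large absolute constant.

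Let $\mathcal M_1$ be the class of models satisfying Assumptions 3.1, 3.2 and 4.1. Let $\mathcal M_2\subset\mathcal M_1$ require Gaussian $\epsilon$, and let $\mathcal M_3\subset\mathcal M_2$ also require Gaussian $Z^*$. For a model $Q$, write $P_Q$ for its observable law and $\nu(Q)$ for the law of $\epsilon$. Put $\mathsf H=H_XH_Y$.

**Definition 4.2 (Sensitivity Band).** Statistics $\hat\psi_\nu$, indexed by candidate error laws and computed from $n$ i.i.d. observations, form a *band of half-width $w$ and level $\alpha$* over $\mathcal M$ if the following holds. For every observable law $P$ of the class, with probability at least $1-\alpha$,
$$
|\hat\psi_{\nu(Q)}-\psi(Q)|\le w\quad\text{for all }Q\in\mathcal M\text{ with }P_Q=P .
$$
The *minimax floor* $w_n(\mathcal M)$ is the infimum of the half-widths attainable at level $1/5$.

**Theorem 4.3 (Minimax Floors).**

(i) **Lower Bounds.** For all $n,q\ge1$ and $t\in(0,1)$, we have $w_n(\mathcal M_k)\ge c\,\mathsf H\delta_k$, where
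$$
\delta_1=(qt)^2,\qquad \delta_2=\Big(\frac{q^2t}{q+\log n}\Big)^2,\qquad \delta_3=\frac{qt^2}{\log^2(2nq)} .
$$
Moreover, $\mathcal M_k$ contains a model with $(X,Y)$ independent of $Z$ and $C\ge c\,\mathsf H\delta_k$, against which no test of $H_0$ with level $\alpha$ over $\mathcal M_k$ has power above $\alpha+1/(2n)$. Both statements hold even if the error law is revealed.

(ii) **Upper Bounds for Arbitrary Confounders.** There is an absolute constant $A_0$ such that, if $\log n\ge A_0\,q\log(B/t)$, there are bands of level $n^{-1/4}$ with half-width $A\mathsf H\delta_1$ over $\mathcal M_1$ and $A\mathsf H\delta_2$ over $\mathcal M_2$.

(iii) **Upper Bound for Gaussian Confounders.** If $J\ge1$ is an integer and
$$
n\ge\Big\{B\Big(\frac9{1-t}\Big)^J\binom{q+2J}{q}\Big\}^{16},
$$
there is a band of level $n^{-1/4}$ and half-width $2\mathsf Hq/J^2$ over $\mathcal M_3$.

*Proof.* See Appendix A.4, which also defines the bands.

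Fix $t$ and $B$, and let $\log n$ exceed a sufficiently large multiple of $q$. Since $\binom{q+2J}{q}\le2^{q+2J}$, part (iii) allows $J$ of order $\log n$. The bounds then match in all three classes, with constants free of $n$ and $q$:

| Confounder | Errors | Order of $w_n/\mathsf H$ |
|---|---|---|
| arbitrary | arbitrary | $q^2$ |
| arbitrary | Gaussian | $q^4/(\log n)^2$ |
| Gaussian | Gaussian | $q/(\log n)^2$ |

**Remark 4.4.** The two Gaussian assumptions behind (3) play different roles. Gaussian errors allow the floor to tend to zero, but it stays at least of order $\mathsf H(qt)^2$ until $n$ is exponential in $q$. If the confounder is also Gaussian, a sample size polynomial in $q$ brings it below any fixed fraction of $\mathsf Hqt^2$, the floor of (3) at $\Sigma=I$.

## 5 Conclusion, Scope, and Limitations

A bounded-curvature leakage envelope does not need Gaussian assumptions. Dropping them raises the floor by a factor of order $q$, and this increase is unavoidable. The results have the following limits.

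**Certificates and Design.** The SNR and curvature bounds remain external inputs. For nonlinear regressions, (5) is informative only when $\omega$ and $\rho$ are finite. Its optimal order is established under the design and kurtosis conditions of Corollary 3.5.

**Meaning of Sharpness.** The constants in Theorem 3.4(ii)–(iii) are optimal over their model classes. We do not claim that the bounds are attained at every observable law.

**Range of the Minimax Results.** The matching bounds require $\log n$ to be at least of order $q$, and their constants are not tuned for practice. For $\mathcal M_3$, the optimal dependence on $t$ is left open.

**Target of the Tests.** As in [1], the procedures concern a covariance. They need not detect conditional dependence with $\psi=0$.

## References

1. M. Sajadi. Marginal independence and sensitivity-adjusted residual-covariance testing under additive measurement error. arXiv:2611.37736, 2026.
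2. S. Klepper and E. Leamer. Consistent sets of estimates for regressions with errors in all variables. *Econometrica* 52, 1984.
3. T. Blom, A. Klimovskaia, S. Magliacane and J. Mooij. An upper bound for random measurement error in causal discovery. *UAI*, 2018.
4. R. Shah and J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* 48, 2020.
5. N. Thams and A. R. Lundborg. Embedding-bias in conditional independence testing. arXiv:2610.11584, 2026.
6. A. Chesher. The effect of measurement error. *Biometrika* 78, 1991.
7. K. Evdokimov and A. Zeleneev. Nonparametric identification and estimation with non-classical errors-in-variables. arXiv:2403.11309, 2024.
8. A. Delaigle, J. Fan and R. Carroll. A design-adaptive local polynomial estimator for the errors-in-variables problem. *J. Amer. Statist. Assoc.* 104, 2009.
9. C.-L. Cheng and H. Schneeweiss. Polynomial regression with errors in the variables. *J. R. Stat. Soc. B* 60, 1998.
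10. R. Carroll and P. Hall. Optimal rates of convergence for deconvolving a density. *J. Amer. Statist. Assoc.* 83, 1988.
11. J. Dedecker and B. Michel. Minimax rates of convergence for Wasserstein deconvolution with supersmooth errors in any dimension. arXiv:1302.6103, 2013.
12. V. Koltchinskii and M. Zhilova. Efficient estimation of smooth functionals in Gaussian shift models. arXiv:1810.02767, 2018.
13. D. Micciancio and O. Regev. Worst-case to average-case reductions based on Gaussian measures. *SIAM J. Comput.* 37, 2007.
14. C. L. Siegel. A mean value theorem in geometry of numbers. *Ann. of Math.* 46, 1945.
15. S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

## Appendix A Proofs of Main Theoretical Results

We use two standard Gaussian facts [15]. Let $G$ be a standard normal vector. If $\Phi$ has Lipschitz gradient and $\Phi_l$ is the degree-$l$ Hermite component of $\Phi(G)$, then
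$$
\|\Phi_1\|_2^2=|\mathbb E\nabla\Phi(G)|^2,\qquad \sum_l l(l-1)\|\Phi_l\|_2^2=\mathbb E\|\nabla^2\Phi(G)\|_F^2 . \tag{6}
$$
If $\Phi$ is a polynomial of degree at most $l$, hypercontractivity gives $\|\Phi(G)\|_4\le3^{l/2}\|\Phi(G)\|_2$.

We also fix a kernel. Let $k$ be the probability density on $\mathbb R$ proportional to $\{\sin(x/6)/x\}^6$. Its second and fourth moments $\mu_2,\mu_4$ are finite, and its Fourier transform is supported in $[-1,1]$. Put $K_h(x)=h^{-q}\prod_ik(x_i/h)$. Our convention is $\hat F(\xi)=\int e^{i\xi^\top x}F(x)\,dx$.

### A.1 Proof of Theorem 3.4 and Corollary 3.5

**Validity of the choices of $\omega$.** By independence, $\mathbb E|\epsilon|^4=(\operatorname{tr}\mathbf E)^2+\sum_i\mathrm{Var}(\epsilon_i^2)$. The conditional mean of $(Z_i-\mathbb EZ_i)^2$ given $\epsilon_i$ is $\epsilon_i^2+\mathrm{Var}(Z_i^*)$. Hence $\mathrm{Var}(\epsilon_i^2)\le\mathrm{Var}\{(Z_i-\mathbb EZ_i)^2\}$, which justifies (4). The kurtosis choice follows from Minkowski's inequality.

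**Part (i).** Drop the index $j$, and write $f=m^*$, $N=(t\Sigma)^{1/2}$ and $\Gamma=\|N\gamma(W)\|_2$. We may assume that $H\omega$ and $H\rho^2$ are finite.

Taylor's formula gives $|f(Z)-f(Z^*)-\nabla f(Z^*)^\top\epsilon|\le H|\epsilon|^2/2$. Since $\epsilon$ is independent of $Z^*$ and $\mathbf E\preceq N^2$,
$$
\|f(Z)-f(Z^*)\|_2\le\|N\nabla f(Z^*)\|_2+H\omega/2 . \tag{7}
$$
The right side is finite because $\nabla f$ grows at most linearly. The variable $f(Z^*)-m(Z)$ is orthogonal to every square-integrable function of $Z$. Therefore
$$
b^2=\|f(Z)-f(Z^*)\|_2^2-y^2,\qquad y:=\|f(Z)-m(Z)\|_2 . \tag{8}
$$
We shall bound the latent gradient in (7) in terms of $\Gamma$ and $y$. The term $-y^2$ will then absorb the unobservable $y$.

For a square-integrable variable $F$, define its local slope $\mathsf s(F)=S(W)^{-1}\mathrm{Cov}(Z,F\mid W)$. This map is linear. The explained variance satisfies $\mathsf s(F)^\top S(W)\mathsf s(F)\le\mathrm{Var}(F\mid W)$, and $N^2\preceq\vartheta S(W)$. Hence
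$$
\|N\mathsf s(F)\|_2\le\sqrt\vartheta\,\|F\|_2 . \tag{9}
$$
Since $\mathbb E[j\mid Z,W]=m(Z)$, we have $\mathsf s(m(Z))=\gamma(W)$. The tangent plane $T=f(W)+\nabla f(W)^\top(Z-W)$ satisfies $\mathsf s(T)=\nabla f(W)$ and $\|T-f(Z)\|_2\le H\rho^2/2$. Applying (9) to $T-m(Z)$ gives
$$
\|N\nabla f(W)\|_2\le\Gamma+\sqrt\vartheta\,(y+H\rho^2/2). \tag{10}
$$
Both $\|N\|_{\rm op}^2$ and $\operatorname{tr}\mathbf E$ are at most $t\operatorname{tr}\Sigma\le\vartheta\,\mathbb E\operatorname{tr}S(W)\le\vartheta\rho^2$. Thus
$$
\|N\{\nabla f(Z^*)-\nabla f(W)\}\|_2\le H\|N\|_{\rm op}\big(\rho+\sqrt{\operatorname{tr}\mathbf E}\big)\le2H\sqrt\vartheta\rho^2 . \tag{11}
$$
Put $x=\Gamma+\frac H2(\omega+5\sqrt\vartheta\rho^2)$. By (7), (10) and (11), $\|f(Z)-f(Z^*)\|_2\le x+\sqrt\vartheta y$. Substituting in (8) and maximizing over $y$,
$$
b^2\le(x+\sqrt\vartheta y)^2-y^2\le\frac{x^2}{1-\vartheta}.
$$

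**Part (ii).** Let $\mathbf F=\Sigma^{-1/2}\mathbf E\Sigma^{-1/2}$, so that $0\preceq\mathbf F\preceq tI$. The best affine predictor of $Z^*$ from $Z$ has error covariance
$$
\Sigma_c=\mathbf E-\mathbf E\Sigma^{-1}\mathbf E=\Sigma^{1/2}(\mathbf F-\mathbf F^2)\Sigma^{1/2}\preceq v\Sigma .
$$
Comparing $Z^*$ with a conditionally independent copy given $Z$, as in [1], gives $b_j^2\le L_j^2\,\mathbb E\operatorname{tr}\mathrm{Var}(Z^*\mid Z)$. This is at most $L_j^2\operatorname{tr}\Sigma_c\le L_j^2v\operatorname{tr}\Sigma$.

For sharpness, let $x=\min(t,1/2)$, $\eta>0$ and $a_i^2=\Sigma_{ii}/\eta$. Take independent Poisson variables $N_i$ and $N_i'$ with means $(1-x)\eta$ and $x\eta$. Set
$$
Z_i^*=a_iN_i,\qquad \epsilon_i=a_i(N_i'-x\eta),\qquad j=j^*=L_j|Z^*|.
$$
Then $\mathrm{Var}(Z)=\Sigma$, $\mathbf E=x\Sigma$, and $H_0$ holds. The vector $Z$ determines the totals $N_i+N_i'$. With probability $\eta e^{-q\eta}$, the $i$th total is one and all others are zero. On that event, $\mathrm{Var}(|Z^*|\mid Z)=a_i^2x(1-x)=a_i^2v$. Hence $C\ge e^{-q\eta}L_XL_Yv\operatorname{tr}\Sigma$. Let $\eta\downarrow0$.

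**Part (iii).** Given $Z=z$, the vector $Z^*$ is Gaussian with covariance $\Sigma_c$. Its mean is affine in $z$, with linear part $\mathbf R=\Sigma^{1/2}(I-\mathbf F)\Sigma^{-1/2}$. Put $\bar g(z)=\mathbb E[\nabla f(Z^*)\mid Z=z]$. Differentiating under the integral gives $\nabla m=\mathbf R^\top\bar g$.

For a symmetric matrix $M$ with $\|M\|_{\rm op}\le H$,
$$
\|\Sigma_c^{1/2}M\Sigma_c^{1/2}\|_F^2=\operatorname{tr}\{(M\Sigma_c)^2\}\le\|M\Sigma_c\|_F^2\le H^2\operatorname{tr}(\Sigma_c^2). \tag{12}
$$
Apply (6) conditionally on $Z$, and use $l(l-1)\ge2$ for $l\ge2$. This gives
$$
\mathrm{Var}\{f(Z^*)\mid Z\}\le\bar g^\top\Sigma_c\bar g+\tfrac12H^2\operatorname{tr}(\Sigma_c^2).
$$
Now $\mathbf R^{-1}\Sigma_c\mathbf R^{-\top}=\Sigma^{1/2}\mathbf F(I-\mathbf F)^{-1}\Sigma^{1/2}\preceq\Sigma/s_0$. Monotonicity of eigenvalues gives $\operatorname{tr}(\Sigma_c^2)\le v^2\operatorname{tr}(\Sigma^2)$. Taking expectations proves the bound.

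If $s_0\ge1$ and $\Sigma$ is diagonal, take $\mathbf E=t\Sigma$ and $j=j^*=H_j|Z^*|^2/2$. Every inequality above is then an equality. The two regressions are proportional, so $C=b_Xb_Y$.

**Corollary 3.5.** We use the following form of the Cramér–Rao inequality: if a density $\pi$ has covariance $S$ and $-\nabla^2\log\pi\preceq M$ with $M\succ0$, then $S\succeq M^{-1}$. To verify it, note that $\{\pi(x+y)\pi(x-y)\}^{1/2}\ge e^{-y^\top My/2}\pi(x)$. The square roots of the two translates are therefore at squared $L^2$ distance at most $y^\top My$. Applying Cauchy–Schwarz to the difference of their means gives, for every vector $a$,
$$
(a^\top y)^2\le(y^\top My)\{a^\top Sa+(a^\top y)^2\}.
$$
Take $y=\eta M^{-1}a$ and let $\eta\downarrow0$.

The conditional density of $Z$ given $W$ satisfies the hypothesis with $M=(\vartheta/t)\Sigma^{-1}$, because $\lambda+\vartheta/(2t)\le\vartheta/t$. So $W$ is a $\vartheta$-localizer. Also $\rho^2\le2\sqrt3\,t\operatorname{tr}\Sigma/\vartheta$. Substitute in (5) and use $5\sqrt3<9$. ∎

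### A.2 Proof of Theorem 3.6

**Step 1: a lattice.** There is a lattice $\Lambda_0\subset\mathbb R^q$ of covolume one such that all nonzero $x\in\Lambda_0$ and all nonzero $y$ in the dual lattice $\Lambda_0^*$ satisfy
$$
|x|\ge\sqrt q/10,\qquad |y|\ge\sqrt q/10,\qquad \max_i|y_i|\ge1/10 . \tag{13}
$$
For $q=1$, take $\mathbb Z$. For $q\ge2$, draw a covolume-one lattice from the $SL_q(\mathbb R)$-invariant probability measure. Its dual has the same law. Siegel's theorem [14] states that the expected number of nonzero lattice points in a Borel set equals the volume of the set. The expected number of violations of (13) is therefore at most $2(2\pi e/100)^{q/2}+5^{-q}<1$.

**Step 2: a regression function.** For $\beta>0$, put
$$
\Lambda=\beta\Lambda_0,\qquad r=\beta\sqrt q/20,\qquad a=r^2/16=\beta^2q/6400 .
$$
Let $w_+=0$, and fix $w_-$ with $|w_-|=r$. Define
$$
u(z)=2a\sum_{x\in\Lambda}\big(1-|z-x|^2/r^2\big)_+^2-a .
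$$
The open balls of radius $r$ about the lattice points are disjoint. The function $(1-|z|^2)_+^2$ is $C^1$, and its Hessian has operator norm at most $8$ off the unit sphere. Hence $\nabla u$ is $1$-Lipschitz. Every point of $\Lambda+w_-$ is at distance at least $r$ from $\Lambda$, so $u=\pm a$ on $\Lambda+w_\pm$.

**Step 3: two models.** Given a bounded density $g$ and an error density $e$, put $p=g*e$ and
$$
\pi_\pm=\beta^q\sum_{x\in\Lambda+w_\pm}g(x)\,\delta_x .
$$
Let $\chi$ be a uniform sign, let $G_1,G_2$ be independent standard normals, and set
$$
X=X^*=H_X(a\chi+G_1),\qquad Y=Y^*=H_Y(a\chi+G_2).
$$
In model $Q_0$, draw $Z^*$ from the normalized measure $\pi_\chi$. Then $a\chi=u(Z^*)$, so $H_0$ and Assumption 3.2 hold. In model $Q_1$, draw $Z^*\sim g$ independently of $(X,Y)$. Then $m_j^*=0$ and $\psi=C=H_XH_Ya^2$. Both models have error density $e$.

With $F_z(x)=g(x)e(z-x)$, Poisson summation gives
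$$
(\pi_\pm*e)(z)=p(z)+\sum_{y\in\Lambda_0^*\setminus\{0\}}\hat F_z(2\pi y/\beta)\exp(-2\pi i\,y^\top w_\pm/\beta). \tag{14}
$$
In both of our applications, $F_z$ is continuous and bounded by a multiple of $\prod_i(1+|x_i|)^{-6}$. Its periodization is therefore continuous. The series in (14) will be seen to converge absolutely, so (14) holds pointwise.

**Step 4: exact concealment.** Take $e=K_h$ with $\mu_2h^2=t/4$. Take $g=K_{h'}*N(0,I/4)$ with $\mu_2h'^2=1/4$, and set $\beta=h/4$. Since $h'\ge h$, the transform $\hat F_z$ is supported in $[-2/h,2/h]^q$. By (13), every nonzero frequency in (14) has a coordinate of size at least $8\pi/(10h)>2/h$.

Thus $\pi_\pm*e=p$. In particular, $\pi_\pm$ are probability measures, $Z$ is independent of $\chi$ under $Q_0$, and $P_{Q_0}=P_{Q_1}$. It follows that
$$
C=H_XH_Ya^2=c\,H_XH_Y(qt)^2 .
$$

The density $p$ has covariance $(\frac12+\frac t4)I$, so $\mathbf E=tI/4\preceq t\Sigma$. The error kurtosis is $\mu_4/\mu_2^2$. Finally, $p$ is a location mixture of $N(0,I/4)$, so $p(z)\exp(2|z|^2)$ is a Laplace transform and is log-convex. Hence $-\nabla^2\log p\preceq4I\preceq3\Sigma^{-1}$. ∎

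### A.3 Proof of Proposition 3.7

Let $\bar m_j$ be the projection of $j$ onto the cellwise affine functions of $Z$. The residual $j-m_j^*(Z^*)$ is orthogonal to all square-integrable functions of $(Z^*,\epsilon)$. Hence $\bar m_j$ is also the projection of $m_j^*(Z^*)$, and
$$
|\bar C-\psi|\le\bar b_X\bar b_Y,\qquad \bar b_j=\|m_j^*(Z^*)-\bar m_j\|_2 .
$$
Use the notation of Appendix A.1. The tangent plane $T$ is cellwise affine, so $\bar b^2=\|T-f(Z^*)\|_2^2-\bar y^2$ with $\bar y=\|T-\bar m\|_2$. Since $\mathsf s(\bar m)=\gamma(W)$, inequality (9) gives $\|N\nabla f(W)\|_2\le\Gamma+\sqrt\vartheta\,\bar y$. Combining this with (7), (11) and $\|T-f(Z)\|_2\le H\rho^2/2$,
$$
\|T-f(Z^*)\|_2\le\Gamma+\tfrac H2(\omega+5\rho^2)+\sqrt\vartheta\,\bar y .
$$
Maximizing over $\bar y$ as before yields $\bar b_X\bar b_Y\le\bar\Delta$.

The quantities $\bar C$ and $\bar\Delta$ depend on cellwise moments of order at most four and are continuous near the true moment vector. Finite eighth moments ensure that a region of the stated kind exists. Under $H_0$, rejection implies that the region misses the true vector. If $|\bar C|>\bar\Delta$, continuity and the shrinking diameter give rejection with probability tending to one. ∎

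### A.4 Proof of Theorem 4.3

**Part (i).** In each class we exhibit models $Q_0,Q_1$ with a common error law such that:

- $Q_0$ satisfies $H_0$;
- under $Q_1$, the pair $(X,Y)$ is independent of $Z^*$, and $\psi=C\ge c\,\mathsf H\delta_k$;
- the laws of the two samples are within $1/(2n)$ in total variation.

The claim about power is then immediate. A band of level $1/5$ and half-width below $\psi(Q_1)/2$ would force the total variation distance to be at least $3/5$. This proves the claim about $w_n$.

*Class $\mathcal M_1$.* Use the models of Appendix A.2. They satisfy Assumption 4.1 for large $B_0$, because $a\le Aq$, $\nabla u(0)=0$, and the coordinates of $Z$ have bounded fourth moments.

*Class $\mathcal M_2$.* Use Steps 1–3 of Appendix A.2 with $g=N(0,I/2)$ and $e=N(0,tI/4)$. Then $F_z/p(z)$ is a Gaussian density with covariance $\varsigma^2I$, where $\varsigma^2=t/(4+2t)\in[t/6,t/4]$. Set
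$$
M=6+\frac{2\log n}q,\qquad \beta^2=\frac{2\pi^2\varsigma^2}{100M}.
$$
By (13) and a volume comparison, at most $(2l+3)^q\le\exp(2lq)$ dual points have $l\le10|y|/\sqrt q<l+1$. Each contributes at most $p(z)\exp(-Mql^2)$ to (14) in absolute value. Therefore
$$
\sup_z\Big|\frac{(\pi_\pm*e)(z)}{p(z)}-1\Big|\le\sum_{l\ge1}\exp\{-(M-2)ql\}\le\frac{0.04}{n^2}.
$$
After normalization, the density of $Z$ given $\chi$ under $Q_0$ is within a factor $1\pm0.12n^{-2}$ of $p$. The total variation distance between the samples is thus at most $0.06/n$.

The same ratio bound gives $0.44I\preceq\Sigma\preceq0.84I$ and $\mathbb E|Z|^4\le4q^2$, so both models belong to $\mathcal M_2$. Finally, $\psi(Q_1)=\mathsf Ha^2$ and $a=\beta^2q/6400\ge c\,q^2t/(q+\log n)$.

*Class $\mathcal M_3$.* Let $Z^*\sim N(0,I/2)$ and $\epsilon\sim N(0,tI/4)$. Define $\zeta>1$ by $\zeta^2\varsigma^2/2=\log(4qn^2)$. In the definitions of $X$ and $Y$, replace $a\chi$ by $\zeta^{-2}\sum_i\sin\Theta_i$. Under $Q_0$, let $\Theta_i=\zeta Z_i^*$ modulo $2\pi$. Under $Q_1$, let the phases be independent, uniform and independent of $Z^*$. The function $\zeta^{-2}\sum_i\sin(\zeta z_i)$ is bounded by $q$ and has $1$-Lipschitz gradient, and both models lie in $\mathcal M_3$.

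Given $Z$, the phases under $Q_0$ are independent wrapped normals. Relative to the uniform law, each has a density within
$$
2\sum_{l\ge1}\exp(-l^2\zeta^2\varsigma^2/2)\le1/(qn^2)
$$
of one. Summing over the $nq$ phases bounds the total variation distance by $1/(2n)$. Also $\psi(Q_1)=\mathsf Hq/(2\zeta^4)\ge c\,\mathsf H\delta_3$.

**Reduction for the upper bounds.** Put $U_\pm=(X/H_X\pm Y/H_Y)/2$ and $\sigma_\pm^2=\mathbb E\,\mathrm{Var}(U_\pm\mid Z^*)$. Then $\psi=\mathsf H(\sigma_+^2-\sigma_-^2)$ and $\|U_\pm\|_4\le Bq$. The latent regressions $u_\pm$ have $1$-Lipschitz gradients, and $|u_\pm(0)|$ and $|\nabla u_\pm(0)|$ are at most $Bq$.

We construct estimators $\hat V_\pm$ of $\sigma_\pm^2$ and set $\hat\psi_\nu=\mathsf H(\hat V_+-\hat V_-)$. The sign is suppressed where possible, and $\mathbb P_n$ denotes the empirical measure.

**Part (ii).** Put
$$
\tau=(\log n)/q,\qquad R=\sqrt q\,e^{\tau/64},\qquad T=n^{1/16}.
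$$
Take $h^2=t$ for $\mathcal M_1$ and $h^2=4t/\tau$ for $\mathcal M_2$. For any prescribed absolute constant $A$, a large enough $A_0$ ensures
$$
\tau\ge8,\qquad t/\tau\le h^2\le1,\qquad e^{\tau/64}\ge AB^3(\tau/t)^3 . \tag{15}
$$

*The estimator.* Every error variance is at most $t$. On the cube $[-1/h,1/h]^q$, the characteristic function $\varphi_\nu$ therefore satisfies $|\varphi_\nu|\ge n^{-1/8}$. Indeed, in $\mathcal M_1$ each coordinate factor has real part at least $1-t\xi_i^2/2\ge1/2$, and $2^{-q}\ge n^{-1/8}$. In $\mathcal M_2$, we have $\varphi_\nu\ge\exp\{-tq/(2h^2)\}=n^{-1/8}$.

For $F\in L^2$ with Fourier transform supported in the cube, let $D_\nu F$ have transform $\hat F/\varphi_\nu$ on the cube and zero elsewhere. Fourier inversion and Plancherel's theorem give
$$
\mathbb E\,D_\nu F(x-\epsilon)=F(x),\qquad \|D_\nu F\|_{L^2}\le n^{1/8}\|F\|_{L^2}. \tag{16}
$$
This applies to $K_h$ times any polynomial of degree at most two. For $p_\theta(x)=\theta_0+\sum_i\theta_ix_i$, define
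$$
\mathcal L_{z,\theta}=D_\nu\big[(U-p_\theta)^2K_h\big](z-Z),\qquad
\hat V=\int_{|z|\le R}\ \min_{\sum_i|\theta_i|\le T}\mathbb P_n\mathcal L_{z,\theta}\,dz .
$$
Let $V$ be the same expression with $P$ in place of $\mathbb P_n$.

*Bias.* Fix any model in the class with observable law $P$ and error law $\nu$. By (16),
$$
P\mathcal L_{z,\theta}=\mathbb E[\mathrm{Var}(U\mid Z^*)K_h(z-Z^*)]+\mathbb E[\{u(Z^*)-p_\theta(z-Z^*)\}^2K_h(z-Z^*)].
$$
Let $\eta\sim K_h$ be independent of everything else. The first term integrates over $\mathbb R^q$ to $\sigma^2$. By Cauchy–Schwarz, Markov's inequality and (15), its integral outside the ball is at most
$$
\|U\|_4^2\,\|Z^*+\eta\|_2/R\le AB^3q^2e^{-\tau/64}\le q^2h^4 .
$$
The second term is nonnegative. For $|z|\le R$, the Taylor coefficients $\theta=(u(z),-\nabla u(z))$ satisfy $\sum_i|\theta_i|\le5Bq^2e^{\tau/32}\le T$, again by (15). With this choice, the second term integrates to at most $\mathbb E|\eta|^4/4\le\mu_4q^2h^4/4$. Hence $|V-\sigma^2|\le Aq^2h^4$.

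*Sampling error.* For each sign, each $l\in\{0,1,2\}$ and each monomial $\phi$ of degree at most two, put
$$
G_{\pm,l,\phi}(z)=(\mathbb P_n-P)\big[U_\pm^l\,(\phi K_h)(z-Z)\big].
$$
By Fubini's theorem,
$$
\mathbb E\|G_{\pm,l,\phi}\|_{L^2}^2\le n^{-1}(Bq)^4\|\phi K_h\|_{L^2}^2\le n^{-1}(Bq)^4(A/h)^q .
$$
There are at most $6(q+1)^2$ such functions. Absorbing powers of $q$ into $A^q$, Markov's inequality shows that, with probability at least $1-n^{-1/4}$,
$$
\sum\|G_{\pm,l,\phi}\|_{L^2}^2\le B^4(A/h)^qn^{-3/4}.
$$
This event does not depend on $\nu$.

The function $z\mapsto(\mathbb P_n-P)\mathcal L_{z,\theta}$ is a linear combination of the $D_\nu G_{\pm,l,\phi}$, with absolute coefficients summing to at most $(1+T)^2$. The ball has volume at most $A^qn^{1/64}$. On the event above, Cauchy–Schwarz, (16) and (15) give, for all candidate laws $\nu$,
$$
|\hat V-V|\le4T^2\,n^{1/128}\,n^{1/8}\,B^2(A/h)^{q/2}n^{-3/8}\le\big(AB^2h^{-1/2}e^{-\tau/10}\big)^q\le h^4 .
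$$
The half-width is therefore at most $A\mathsf Hq^2h^4$. The two choices of $h$ give the two stated bounds.

**Part (iii).** For Gaussian $\nu$, define $D_\nu=\exp(-\frac12\sum_i\mathbf E_{ii}\partial_i^2)$ on polynomials. Then $\mathbb E[D_\nu\phi(Z)\mid Z^*]=\phi(Z^*)$. Put
$$
\hat L(\phi)=\mathbb P_n\big[U^2-2U\,D_\nu\phi(Z)+D_\nu(\phi^2)(Z)\big],\qquad \hat V=\inf_{\deg\phi\le J}\hat L(\phi),
$$
and set $\hat V=0$ if the infimum is $-\infty$.

*Bias.* Fix any model in $\mathcal M_3$ with observable law $P$ and error law $\nu$. Write $\|\cdot\|_*$ for the $L^2$ norm under the law of $Z^*$. The mean of $\hat L(\phi)$ is $L(\phi)=\sigma^2+\|u-\phi\|_*^2$. Let $u_J$ be the projection of $u$ onto polynomials of degree at most $J$. Apply (6) and (12) with $\mathrm{Var}(Z^*)\preceq I$ in place of $\Sigma_c$. This gives
$$
0\le L(u_J)-\sigma^2\le q/J^2 . \tag{17}
$$

*Sampling error.* Diagonalize $\Sigma$ and $\mathrm{Var}(Z^*)$ simultaneously. The canonical correlations between $Z$ and $Z^*$ are at least $\sqrt{1-t}$. Conditional expectation given $Z^*$ maps each normalized product Hermite polynomial in $Z$ to its counterpart in $Z^*$, multiplied by the corresponding powers of these correlations. Hence
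$$
\|D_\nu\phi(Z)\|_2\le(1-t)^{-J}\|\phi\|_*\qquad\text{whenever }\deg\phi\le2J . \tag{18}
$$

Let $h_1,\dots,h_d$, with $d=\binom{q+2J}q$, be an orthonormal basis of these polynomials under the law of $Z$. Let $\mathcal D^2$ be the sum of $\{(\mathbb P_n-P)F\}^2$ over $F\in\{U_\pm^2,\ U_\pm h_i(Z),\ h_i(Z)\}$. Hypercontractivity gives $\mathbb E\mathcal D^2\le5d\,9^J(Bq)^4/n$. With probability at least $1-n^{-1/4}$, on an event that does not depend on $\nu$,
$$
\varepsilon:=\Big(\frac3{1-t}\Big)^J\mathcal D\le\sqrt{5d}\,(Bq)^2\Big(\frac9{1-t}\Big)^Jn^{-3/8}.
$$
Since $d\ge\max(q,J)$, the condition on $n$ implies $\varepsilon\le1/2$ and $2\varepsilon(1+Bq)^2\le q/(2J^2)$.

For $\deg\phi\le J$, hypercontractivity gives $\|\phi^2\|_*\le3^J\|\phi\|_*^2$. Together with (18) and $\|u_J\|_*\le Bq$, this yields
$$
|\hat L(\phi)-L(\phi)|\le\varepsilon(1+\|\phi\|_*)^2\le2\varepsilon(1+Bq)^2+2\varepsilon\|\phi-u_J\|_*^2 .
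$$
Because $L(\phi)=L(u_J)+\|\phi-u_J\|_*^2$ and $2\varepsilon\le1$, it follows that $|\hat V-L(u_J)|\le q/(2J^2)$. Combining this with the one-sided bound (17) for both signs gives $|\hat\psi_\nu-\psi|\le2\mathsf Hq/J^2$, simultaneously over all models in $\mathcal M_3$ with observable law $P$. ∎
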